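# Feedback to the Transmitter in Gaussian Relay Networks: Exact Capacity for Strong Relay Links and Unbounded Capacity Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian relay networks in which all relays and receivers have feedback links to the transmitter, and to no other node. Let $S$ be the total signal-to-noise ratio (SNR) at which the transmitter is heard. With perfect feedback, the capacity equals the broadcast bound $\frac12\log(1+S)$ whenever the other nodes can deliver a finite-field sum to the receivers at that rate while the transmitter is active. For the three-node Gaussian relay channel with nonzero gains, we obtain the perfect-feedback capacity above an explicit finite relay–receiver SNR. It strictly exceeds the capacity without feedback.

The gain from feedback can be an arbitrarily large factor. We exhibit a line network of $N$ single-antenna nodes with independent white noises whose capacity is exactly half a bit with perfect feedback, stays bounded away from zero for any fixed positive feedback rate per node, and is $\Theta(1/\sqrt{\log N})$ without feedback.

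Finally, we consider relays that hear only the transmitter and reach one receiver over noiseless links. With perfect feedback and in the wideband limit, the broadcast bound is achievable if and only if the rate of every link is at least that bound.

## I. Introduction

Cover and El Gamal [1] introduced decode-forward, compress-forward and the cut-set bound for the relay channel. Noisy network coding (NNC) [2] and distributed decode-forward (DDF) [3] extend the two strategies to networks. Cover [4] asked how fast the relay–receiver link must be for the two nodes to perform as a single two-antenna receiver. For the Gaussian channel, Wu, Barnes and Özgür [5] showed that no finite rate suffices. El Gamal, Gohari and Nair [6] proved that the Gaussian relay channel with nonzero gains never attains its cut-set bound.

Perfect feedback from the receiver to the *relay* makes the cut-set bound achievable [1]. Feedback that reaches only the *transmitter* is much less understood. Lower bounds were given by Gabbai and Bross [7], Bross and Wigger [8], and Agrawal, Love and Balakrishnan [9]. The last two works include linear schemes that use the receiver's feedback alone. Y. Wu [10] treated multicast networks in which every node has a rate-limited feedback pipe to the transmitter. Wu observed that NNC and DDF gain nothing from the transmitter's observations, and improved both bounds by using them.

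These improvements compare lower bounds with lower bounds. They leave open what the feedback capacity is and how far it can exceed the capacity without feedback. For the Gaussian point-to-point and multiple-access channels the ratio is at most two [11], [12]. Large gains are known for broadcast channels with several messages and fully correlated noises [13].

In this paper we address both questions for the Gaussian version of the model of [10], with one message and independent noises.

- We determine the perfect-feedback capacity of every such network whose relay links exceed a finite threshold (Theorems 1 and 3).
- We show that feedback, even at a small fixed rate per node, can multiply capacity by a factor of order $\sqrt{\log N}$ (Theorem 2). The same holds when the transmitter merely overhears the other nodes at high enough SNR (Corollary 3).
- We show that Cover's critical rate is finite with perfect feedback, and we determine it in the wideband limit (Theorem 4).

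To our knowledge, the capacity with feedback to the transmitter alone was not previously known for any Gaussian relay channel with independent noises and nonzero gains, and no unbounded ratio was known for single-message Gaussian networks.

Our schemes combine the Schalkwijk–Kailath recursion [14], in its control form [15], with the idea of communicating only a sum [16], [17]. The converse without feedback uses an information cost due to Braverman, Garg and Woodruff [18]. Related losses appear in lossy aggregation [19] and in streaming estimation [20]. Those works concern estimation, whereas we must bound mutual information for an arbitrary codebook. To do so we use an auxiliary receiver, as in [21], and a transportation argument in the spirit of [22], [23]. The converse with feedback draws on Lehec's proof of the entropy power inequality [24] and on dependence balance [25].

Section II defines the model and Section III explains the idea. Section IV states the results and Section V gives examples. Section VI presents the feedback schemes. Sections VII and VIII prove Theorems 2 and 4.

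*Notation:* Logarithms are natural, $\mathcal C(x):=\frac12\log(1+x)$ and $r_0:=\frac12\log(2\pi e)$. A ball of radius $\rho\sqrt m$ in $\mathbb R^m$ has volume at most $(e^{r_0}\rho)^m$. Symbols introduced in Sections VI–VIII are local to their section.

## II. System Model

### A. Gaussian multicast networks

There are $N\ge3$ nodes. Node 1 is the transmitter, $\mathcal D\subseteq[2:N]$ is the nonempty set of receivers, and the other nodes are relays. At time $i$, Node $k\in[2:N]$ observes
$$Y_{k,i}=\sum_{j=1}^N g_{jk}X_{j,i}+Z_{k,i},$$
where $g_{kk}=0$ and the $Z_{k,i}$ are independent $\mathcal N(0,1)$. We write
$$s_{jk}:=g_{jk}^2,\qquad S:=\sum_{k=2}^N s_{1k}>0 .$$
Noiseless one-way links of finite rate between nodes of $[2:N]$ are also allowed.

In a code of length $n$ and rate $R$, the transmitter's input is a function of a message $M$, uniform on $[1:e^{nR}]$. Every other node's input is a function of what that node has previously received. Each node obeys $\sum_iX_{j,i}^2\le n$. A rate is achievable if the probability that some receiver fails to recover $M$ can be made to vanish as $n\to\infty$. The supremum of achievable rates is $C_{\rm NoFb}$.

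We call the network *primitive* if $\mathcal D=\{N\}$, $g_{jk}=0$ for $j\ge2$, and every relay $k$ has $s_{1k}>0$ and a single noiseless link, of rate $C_k$, to Node $N$. No other links are present.

### B. Gaussian multicast networks with feedback

After time $i$, each Node $k\in[2:N]$ sends the transmitter a symbol $F_{k,i}\in\mathcal F_{k,i}$, computed from what it has received. The transmitter may use these symbols from time $i+1$ on. As in [10], we impose $\prod_i|\mathcal F_{k,i}|\le e^{nR_{\rm Fb}}$ for each $k$, and we denote the capacity by $C_{\rm Fb}(R_{\rm Fb})$.

Feedback is *perfect* if each node returns everything it receives. The capacity is then denoted by $C_{\rm Fb}$. The cut around Node 1 gives the *broadcast bound*
$$C_{\rm NoFb}\le C_{\rm Fb}(R_{\rm Fb})\le C_{\rm Fb}\le\mathcal C(S).\tag{1}$$

### C. Summation rates

Call $R$ a *summation rate* if the following holds for every prime $p$, every law $\mu$ on $\mathbb R$ with second moment at most one, every $\epsilon>0$, and all large $m$. Suppose the transmitter sends i.i.d. symbols of law $\mu$, and each Node $k\in[2:N]$ holds a vector $u_k\in\mathbb F_p^{\lfloor mR/\log p\rfloor}$. Then some length-$m$ code for Nodes $2,\dots,N$ lets all receivers recover $\sum_ku_k$ with probability at least $1-\epsilon$, whatever the $u_k$ are.

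Let $R_\Sigma$ be the supremum of summation rates. Its definition does not involve feedback. In a primitive network, $R_\Sigma\ge\min_kC_k$.

Gaussian noise is the worst i.i.d. additive noise of a given power [26]. Hence, while Node $k$ hears only Nodes 1 and $j$, the link from $j$ to $k$ supports every rate below
$$\mathcal C\big(s_{jk}/(1+s_{1k})\big).\tag{2}$$

## III. Previous Lower Bounds and Motivation

### A. Compression-based lower bounds

NNC and [10, Theorem 1] impose, for each cut $\mathcal T\subset[2:N]$ and each receiver $d\notin\mathcal T$,
$$R\le I\big(X_1,X(\mathcal T);\hat Y(\mathcal T^c),Y_d\,\big|\,X(\mathcal T^c)\big)-I\big(\hat Y(\mathcal T);Y(\mathcal T)\,\big|\,X_1^N,Y_d,\hat Y(\mathcal T^c)\big).$$
In [10], feedback enlarges the set of input distributions, but the subtracted term remains. With Gaussian compression noise of variance $q_k$, this term equals $\sum_{k\in\mathcal T}\mathcal C(1/q_k)$. It grows with the number of relays, and it diverges as the compression becomes lossless.

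### B. Motivation

Define
$$c_k:=\sum_{j=2}^N g_{kj}g_{1j},\qquad V_k:=g_{1k}Y_k-c_kX_k .$$
Node $k$ can compute $V_k$. In the sum of these variables, all inputs except $X_1$ cancel:
$$\sum_{k=2}^N V_k=S X_1+\sum_{k=2}^N g_{1k}Z_k .\tag{3}$$
This is a Gaussian channel of SNR $S$. No receiver observes its output, but with feedback the transmitter does, so it can run the Schalkwijk–Kailath recursion on this channel.

After $L$ steps, the estimate of the message point is a single linear function of the outputs. It is therefore a sum of local *shares*, one for each node. Each share is rounded only once in $L$ steps, so the rate lost to rounding vanishes as $L$ grows, for any number of nodes. The network only has to add the shares.

## IV. Main Results

### A. Achieving the broadcast bound

Let $v_k:=|g_{1k}|\big(2+\sum_j|g_{jk}|\big)+|c_k|$.

**Theorem 1.** *For every Gaussian multicast network,*
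$$C_{\rm Fb}\ge\min\{\mathcal C(S),R_\Sigma\}.$$
*In particular, $C_{\rm Fb}=\mathcal C(S)$ if $R_\Sigma\ge\mathcal C(S)$. For $R_{\rm Fb}>r_0$ we have $C_{\rm Fb}(R_{\rm Fb})\ge\min\{\mathcal C(S'),R_\Sigma\}$, where*
$$S':=S^2\Big/\Big(S+\frac{\sum_{k=2}^N v_k^2}{12\,(e^{R_{\rm Fb}-r_0}-1)^2}\Big).\tag{4}$$

*Proof:* See Section VI-A. ∎

### B. Unbounded gain from feedback

Let $\mathcal L_N$ be the line network with $\mathcal D=\{N\}$, $g:=(N-1)^{-1/2}$ and
$$Y_2=gX_1+Z_2,\qquad Y_k=gX_1+\sqrt2\,X_{k-1}+Z_k,\quad k\in[3:N].$$
Here $S=1$ for every $N$.

**Theorem 2.** *For $\mathcal L_N$, every $N\ge3$ and every $R_{\rm Fb}>0$,*
$$C_{\rm Fb}=\tfrac12\log2,\qquad C_{\rm Fb}(R_{\rm Fb})\ge\tfrac1{20}\min\{R_{\rm Fb},2\}.$$
*For all sufficiently large $N$,*
$$\frac1{12\sqrt{\log N}}\le C_{\rm NoFb}\le\frac4{\sqrt{\log N}} .$$

*Proof:* See Section VII. ∎

**Remark 1.** The factor-two laws of [11], [12] therefore do not extend to relay networks, even with two replaced by a larger constant. The upper bound applies to all codes. The statement is asymptotic, and our bounds separate the two capacities only for very large $N$.

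### C. The Gaussian relay channel

The Gaussian relay channel is the case $N=3$, $\mathcal D=\{3\}$, $g_{32}=0$, with no noiseless link. Thus $S=s_{12}+s_{13}$.

**Theorem 3.** *Consider the Gaussian relay channel with $s_{12},s_{13}>0$ and*
$$s_{23}\ge S\cdot\min\Big\{1+s_{13},\ \frac{s_{12}(1+s_{12})}{s_{13}}\Big\}.\tag{5}$$
*With perfect feedback from the relay and the receiver to the transmitter,*
$$C_{\rm Fb}=\mathcal C(s_{12}+s_{13})>C_{\rm NoFb}.$$

*Proof:* See Section VI-B. ∎

**Remark 2.** By the cut-set bound, $C_{\rm Fb}=\mathcal C(S)$ requires $s_{23}\ge s_{12}$. The ratio of the right side of (5) to $s_{12}$ tends to one as $s_{12}\to0$ with $s_{13}$ fixed. So (5) is asymptotically sharp for a weak transmitter–relay link.

### D. Link rates needed in primitive networks

**Theorem 4.** *In a primitive network with perfect feedback, let $R$ be achievable and put $\Delta:=S/2-R$. Then every relay $k$ satisfies*
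$$R\le C_k+\Delta+\sqrt{8S\Delta\,(S-s_{1k})/s_{1k}}\;.\tag{6}$$
*Let $C^{(w)}_{\rm Fb}$ be the feedback capacity after all $s_{1k}$ and $C_k$ are divided by a bandwidth factor $w$. Then*
$$\limsup_{w\to\infty}\,wC^{(w)}_{\rm Fb}=S/2\quad\Longleftrightarrow\quad C_k\ge S/2\ \text{ for every relay }k.\tag{7}$$

*Proof:* See Section VIII. ∎

**Remark 3.** The wideband cut-set bound equals $S/2$ as soon as $C_k\ge s_{1k}/2$ for all relays. By (7), it is not tight in general. To reach $S/2$, a relay must forward at the full message rate, however faintly it hears the transmitter.

## V. Examples

### A. Networks with strong relay links

**Corollary 1.** *Let $T:=|\mathcal D|(N-2)$. Suppose each node of $[2:N]$ has a directed path to each receiver that avoids Node 1 and uses only links with $s_{jk}\ge(1+S)^{T+1}$. Then $C_{\rm Fb}=\mathcal C(S)$.*

*Proof:* For each receiver, choose a spanning tree of such links directed towards it. Activate the $T$ tree edges one at a time, from the leaves to the roots, and pass on partial sums. By (2), $R_\Sigma\ge\frac1T\mathcal C((1+S)^T)\ge\mathcal C(S)$. Apply Theorem 1. ∎

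Particular networks need much less. In the four-node diamond network, only $g_{12},g_{13},g_{24},g_{34}$ are nonzero. Letting each relay transmit half of the time at power two gives $R_\Sigma\ge\frac12\mathcal C(2\min\{s_{24},s_{34}\})$. Hence $C_{\rm Fb}=\mathcal C(S)$ whenever $\min\{s_{24},s_{34}\}\ge S+S^2/2$.

### B. Cover's problem with feedback to the transmitter

Take a primitive network with one relay and $s_{13}>0$. Let $C^*$ be the infimum of link rates at which the capacity equals $\mathcal C(S)$. Without feedback, $C^*=\infty$ [5], [6, Proposition 2].

**Corollary 2.** *With perfect feedback to the transmitter,*
$$\mathcal C(S)-S^2/4-\sqrt{2S^3s_{13}/s_{12}}\ \le\ C^*\le\ \mathcal C(S).$$
*In particular, $C^*/\mathcal C(S)\to1$ as $S\to0$ with $s_{13}/s_{12}$ fixed.*

*Proof:* The upper bound follows from Theorem 1. For the lower bound, apply (6) with $R=\mathcal C(S)$, for which $\Delta\le S^2/4$. ∎

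### C. A transmitter that overhears

Following the enhanced relay channel of [10], remove the feedback pipes from $\mathcal L_N$ and let the transmitter observe $Y_1=\Gamma\sum_{k=2}^NX_k+Z_1$ strictly causally. Here $Z_1$ is independent unit-variance white Gaussian noise.

**Corollary 3.** *If $\mathcal C(\Gamma^2)>3(N-1)$, this network has capacity at least $1/20$. For large $N$, codes that ignore $Y_1$ achieve at most $4/\sqrt{\log N}$.*

*Proof:* Section VII-A shows that Scheme 1A achieves $\mathcal C(1/4)$ with a feedback rate below 3. After each slot of that scheme, insert a second slot of equal length in which the $N-1$ nodes take turns sending their feedback indices to Node 1. This achieves $\mathcal C(1/4)/2>1/20$. A code that ignores $Y_1$ is a code for $\mathcal L_N$ without feedback, so Theorem 2 applies to it. ∎

In view of the observation in [10], NNC and DDF thus attain only a vanishing fraction of the capacity of this network.

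## VI. Coding Schemes With Feedback

Both schemes use randomness shared by all nodes. We analyze an ideal version of each, in which the power limits and the feedback limit are not enforced, and show that it respects them with probability tending to one. In the actual code, a node about to violate a limit sends a fixed default signal, zero in the case of a channel input. The limits then hold for every realization, so the shared randomness can be fixed to a good value.

### A. Scheme 1A: adding the shares

For perfect feedback, put $S':=S$. Fix $R$ and $a$ with
$$0<R<\log a<\min\{\mathcal C(S'),R_\Sigma\}.$$
Choose $L$ so large that
$$LR+r_0+\log N<L\log a\qquad\text{and}\qquad\log(2a^L)<LR_\Sigma.\tag{8}$$
By Bertrand's postulate there is a prime $p\in[a^L,2a^L]$. Put $\beta:=S'/(1+S')$.

We send $B$ messages in $B+1$ blocks. A block has $L$ slots of $m$ channel uses each, where $m$ is a large multiple of $L$. The signals of a slot are vectors in $\mathbb R^m$. Table I shows the schedule.

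*Table I. Scheme 1A.*

| Block | $1$ | $b\in[2:B]$ | $B+1$ |
|---|---|---|---|
| Transmitter | recursion for $M_1$ | recursion for $M_b$ | silent |
| Nodes $2,\dots,N$ form | shares of $M_1$ | shares of $M_b$ | none |
| Nodes $2,\dots,N$ add | none | shares of $M_{b-1}$ | shares of $M_B$ |

*1) Codebook:* For each block, independently draw $e^{mLR}$ codewords uniformly from $[-\frac12,\frac12)^m$. We identify this cube with the torus $\mathbb R^m/\mathbb Z^m$.

*2) Feedback:* After slot $l$, Node $k$ forms $V_{k,l}=g_{1k}Y_{k,l}-c_kX_{k,l}$. With perfect feedback, or if $v_k=0$ (so that $V_{k,l}=0$), set $\hat V_{k,l}:=V_{k,l}$.

Otherwise let $\delta_k:=v_k/(e^{R_{\rm Fb}-r_0}-1)$, and take a fresh shared dither $D_{k,l}$, uniform on $[-\delta_k/2,\delta_k/2)^m$. The node feeds back the point $z$ of $\delta_k\mathbb Z^m$ nearest to $V_{k,l}+D_{k,l}$ and sets $\hat V_{k,l}:=z-D_{k,l}$. Given everything generated before this dither, the error $\hat V_{k,l}-V_{k,l}$ is uniform on the centered cube of side $\delta_k$.

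Consider the points $z$ that can occur when $\|V_{k,l}\|\le v_k\sqrt m$. Their lattice cells lie in the ball of radius $(v_k+\delta_k)\sqrt m$ about $D_{k,l}$. Their number is therefore at most
$$\big(e^{r_0}(v_k/\delta_k+1)\big)^m=e^{mR_{\rm Fb}}.$$
So the feedback limit is met whenever $\|V_{k,l}\|\le v_k\sqrt m$.

*3) Source encoding:* Let $\xi_1$ be the codeword of the block's message. In slot $l$ the transmitter sends $\xi_l$. It then computes
$$T_l:=\frac1S\sum_{k=2}^N\hat V_{k,l},\qquad\xi_{l+1}:=a(\xi_l-\beta T_l).\tag{9}$$
By (3) and (4), $T_l-\xi_l$ has i.i.d. centered entries of variance $1/S'$. It is independent of $\xi_l$ and of earlier blocks, whatever the other nodes transmit. Hence $\xi_l$ has i.i.d. entries, whose law depends only on $l$, and $\xi_l$ is independent of earlier blocks.

The second moment $P_l$ of these entries satisfies $P_1=1/12$ and
$$P_{l+1}=a^2\,\frac{P_l+S'}{(1+S')^2}.$$
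Since $a^2<1+S'$, induction gives $P_l<1$ for all $l$.

By the law of large numbers, with probability tending to one we have $\|\xi_l\|^2\le m$ for all $l\le L+1$, and $\|Z_{k,l}\|\le2\sqrt m$ for all $k$ and $l$. On this event the transmitter meets its power limit. The other nodes use energy at most $m$ per slot, so the triangle inequality also gives $\|V_{k,l}\|\le v_k\sqrt m$.

*4) Relay and receiver encoding:* At the end of the block, Node $k$ computes its share and rounds it entrywise:
$$\Psi_k:=\frac\beta S\sum_{l=1}^La^{1-l}\hat V_{k,l},\qquad u_k:=\lfloor p\Psi_k\rfloor\bmod p\ \in\mathbb F_p^m .$$
In slot $l$ of the next block, the nodes apply a summation code to the $l$-th group of $m/L$ entries of the $u_k$.

The required rate is $(\log p)/L$, which is below $R_\Sigma$ by (8). In that slot the transmitter's signal is i.i.d. with second moment below one, and is independent of the $u_k$ and of the slot's noise. So every receiver obtains $\sum_ku_k$ with probability tending to one.

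*5) Decoding:* Telescoping (9) gives
$$\sum_{k=2}^N\Psi_k=\beta\sum_{l=1}^La^{1-l}T_l=\xi_1-a^{-L}\xi_{L+1}.\tag{10}$$
Each of the $N-1$ roundings changes an entry by less than $1/p\le a^{-L}$. The torus point $p^{-1}\sum_ku_k$ therefore lies within distance $Na^{-L}\sqrt m$ of $\xi_1$. The receiver looks for a unique codeword within that distance.

All unsent codewords are uniform on the torus and independent of this point. The probability that one of them qualifies is at most
$$e^{mLR}\big(e^{r_0}Na^{-L}\big)^m,$$
which vanishes by (8). Letting $m\to\infty$ and then $B\to\infty$, and using (1), we obtain Theorem 1. ∎

### B. Scheme 1B: steering the relay's share to zero

For the relay channel, (2) gives $R_\Sigma\ge\mathcal C(s_{23}/(1+s_{13}))$. Theorem 1 thus covers the case $s_{23}\ge S(1+s_{13})$.

Assume now that $s_{23}\ge Ss_{12}(1+s_{12})/s_{13}$. Here
$$V_2=g_{12}Y_2-g_{13}g_{23}X_2,\qquad V_3=g_{13}Y_3 .$$
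The relay will choose $X_2$ so that its share is negligible. The receiver's share alone then determines the message.

Fix $P\in(0,1)$ and set $a^2:=1+PS$ and $\beta:=1-a^{-2}$. We use one block of $L$ slots of length $m$.

*1) Codebook:* Draw $e^{mLR}$ codewords with i.i.d. $\mathcal N(0,P)$ entries.

*2) Source encoding:* Use (9) with $\hat V_{k,l}=V_{k,l}$. We claim that $\xi_l\sim\mathcal N(0,PI)$ and that $\xi_l$ is independent of the relay's earlier outputs.

If this holds for $l$, then $\beta T_l$ is the conditional mean of $\xi_l$ given the pair $(Y_{2,l},\,g_{13}\xi_l+Z_{3,l})$. The error $\xi_l-\beta T_l$ is Gaussian with variance $P/a^2$ per entry. It is independent of this pair and of the earlier outputs, so the claim holds for $l+1$.

Consequently $Y_{2,1},\dots,Y_{2,L}$ are independent, with variance $1+Ps_{12}$ per entry.

*3) Relay encoding:* Starting from $\eta_1:=0$, the relay sends $X_{2,l}:=\beta\eta_l/(g_{13}g_{23})$ and updates
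$$\eta_{l+1}:=a(\eta_l+V_{2,l})=\eta_l/a+ag_{12}Y_{2,l}.$$
The entries of $\eta_l$ are i.i.d. and centered. Summing a geometric series, their variance is at most $a^2s_{12}(1+Ps_{12})/\beta$. Since $\beta a^2=PS$, the entries of $X_{2,l}$ have variance at most
$$\frac{PSs_{12}(1+Ps_{12})}{s_{13}s_{23}}\le P<1 .$$
Both power limits thus hold with probability tending to one.

*4) Decoding:* The relay's recursion gives $\sum_la^{1-l}V_{2,l}=a^{-L}\eta_{L+1}$. By (10), the receiver's share is
$$\Psi_3=\xi_1-a^{-L}\big(\xi_{L+1}+\tfrac\beta S\eta_{L+1}\big).$$
The vector in parentheses has i.i.d. entries with second moment below a constant $\kappa^2$ that does not depend on $L$.

The receiver looks for a unique codeword within distance $\kappa a^{-L}\sqrt m$ of $\Psi_3$. The sent codeword qualifies with probability tending to one. Any other codeword qualifies with probability at most $(e\kappa^2a^{-2L}/P)^{m/2}$. Taking $L$ large, every rate below $\log a=\mathcal C(PS)$ is achievable. Letting $P\to1$ gives $C_{\rm Fb}=\mathcal C(S)$.

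Finally, [6, Theorem 2] states that $C_{\rm NoFb}$ is strictly below the cut-set bound whenever $s_{12},s_{13},s_{23}$ are nonzero. That bound is at most $\mathcal C(S)$, which completes the proof of Theorem 3. ∎

## VII. The Line Network

### A. Rates with feedback

In $\mathcal L_N$, let each node add its vector to the partial sum received from its predecessor and pass the result on. After splitting the vectors into many pieces, all links can operate at once in a pipeline. By (2), $R_\Sigma\ge\mathcal C(2/(1+g^2))\ge\mathcal C(1)$. Theorem 1 gives $C_{\rm Fb}=\mathcal C(1)$.

Moreover $v_k\le6g$, so $\sum_kv_k^2\le36$. At the feedback rate $r_1:=r_0+\log2<2.12$, (4) gives $S'\ge1/4$. For smaller feedback rates, run the scheme during a fraction $R_{\rm Fb}/r_1$ of the time. Thus
$$C_{\rm Fb}(R_{\rm Fb})\ge\min\{1,R_{\rm Fb}/r_1\}\,\mathcal C(1/4)\ge\tfrac1{20}\min\{R_{\rm Fb},2\}.$$

### B. Upper bound without feedback

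We give the receiver a weak extra observation of the codeword. A segment of relays can then add information only if its output retains information about the *noise* in that segment. A link of bounded capacity cannot do this at all of the roughly $\log N$ distance scales at once.

*1) Setup:* Fix a code of length $n$ without feedback. All signals are now vectors in $\mathbb R^n$, and $X$ denotes the transmitted codeword. Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$.

Split $Z_k=Z_k'+Z_k''$ into independent Gaussian parts of variance $1/2$ per entry. Put $K:=N-2$ and $\lambda:=\sqrt2\,g$, and define
$$G_j:=\sqrt2\,Z'_{j+1},\qquad U_j:=\lambda X+G_j,\qquad j\in[1:K+1],$$
$$W_0:=Z_2'',\qquad W_j:=\sqrt2\,X_{j+1}+Z''_{j+2},\qquad j\in[1:K].$$
Then $Y_{j+1}=U_j/\sqrt2+W_{j-1}$. Hence $W_j$ is a function of $(W_{j-1},U_j)$ with energy at most $2n$, plus fresh noise of variance $1/2$.

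Write $G^j:=(G_1,\dots,G_j)$ and $W^j:=(W_0,\dots,W_j)$. For $j\le b$ let
$$d_{j,b}:=I(G_j;W_b\mid X,G^{j-1},W^{j-1}).$$
The chain rule, in the order $X,W_0,G_1,W_1,\dots,G_b$, gives
$$\sum_{j=1}^bd_{j,b}\le I(X,G^b,W^{b-1};W_b)\le nc,\qquad c:=\mathcal C(4).\tag{11}$$
Since $Y_N$ is a function of $(W_K,U_{K+1})$,
$$I(X;Y_N)\le I(X;W_K)+n\lambda^2/2.\tag{12}$$

For $\sigma>0$, introduce $\tilde Y:=\sqrt\sigma X+\tilde G$, where $\tilde G\sim\gamma$ is independent of everything else. For $a<b$ put
$$\Lambda(a,b):=I(X;W_b\mid W_a,\tilde Y).$$
We have $I(X;\tilde Y,W_b)\le I(X;\tilde Y,W_a)+\Lambda(a,b)$ and $I(X;\tilde Y,W_0)\le n\sigma/2$. So, for any $0=b_0<\dots<b_r=K$,
$$I(X;W_K)\le\frac{n\sigma}2+\sum_{i=1}^r\Lambda(b_{i-1},b_i).\tag{13}$$
Data processing through $U_{a+1},\dots,U_b$ gives the crude bound
$$\Lambda(a,b)\le n(b-a)\lambda^2/2.\tag{14}$$

*2) One segment:*

**Lemma 1.** *If $\ell:=b-a$ satisfies $\ell\lambda^2<\sigma$, then*
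$$\Lambda(a,b)\le\frac{\lambda^2}{\sigma-\ell\lambda^2}\Big(\sum_{j=a+1}^b\sqrt{d_{j,b}}\Big)^2 .$$

*Proof:* Sums over $j$ run from $a+1$ to $b$. Let
$$\Omega:=(X,W_a,W_b),\qquad\bar G:=\ell^{-1/2}\sum_jG_j,\qquad\theta:=\lambda\sqrt{\ell/\sigma}<1 .$$

We first couple $\bar G$ with a Gaussian vector independent of $\Omega$. Talagrand's inequality [27] states that any law $\nu$ on $\mathbb R^n$ has a coupling with $\gamma$ of mean squared distance at most $2D(\nu\|\gamma)$. Apply it successively, for $j=a+1,\dots,b$, to the law of $G_j$ given $(\Omega,G_{a+1},\dots,G_{j-1})$. This produces i.i.d. vectors $G_j^*\sim\gamma$, jointly independent of $\Omega$, with
$$\mathbb E\|G_j-G_j^*\|^2\le2I(G_j;\Omega,G_{a+1},\dots,G_{j-1})\le2d_{j,b}.$$
The last step holds because $G_j$ is independent of $(X,G^{j-1},W^{j-1})$. Thus $\bar G^*:=\ell^{-1/2}\sum_jG_j^*$ has law $\gamma$ and is independent of $\Omega$. By Minkowski's inequality,
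$$\mathbb E\|\bar G-\bar G^*\|^2\le\frac2\ell\Big(\sum_j\sqrt{d_{j,b}}\Big)^2.\tag{15}$$

Next we simulate the segment from $\tilde Y$. Let $\bar U:=\ell^{-1/2}\sum_jU_j=\sqrt\ell\,\lambda X+\bar G$. The differences $U_j-\bar U/\sqrt\ell$ are jointly independent of $(X,W_a,\bar G)$. So the law of $W_b$ given $(X,W_a,\bar G)$ is a kernel $\kappa(\cdot\mid W_a,\bar U)$ that does not otherwise depend on $X$. With $G'\sim\gamma$, define
$$Q(\cdot\mid w,\tilde y):=\mathbb E\,\kappa\big(\cdot\mid w,\ \theta\tilde y+\sqrt{1-\theta^2}\,G'\big).$$
Let $\mathsf P$ be the true law of $(\Omega,\tilde G)$. Let $\mathsf Q$ be its law when $W_b$ is instead drawn from $Q(\cdot\mid W_a,\tilde Y)$. Since $Q$ is a function of $(W_a,\tilde Y)$ alone,
$$\Lambda(a,b)\le D(\mathsf P\|\mathsf Q).$$

In the simulation, the second argument of $\kappa$ equals $\sqrt\ell\,\lambda X+(\theta\tilde G+\sqrt{1-\theta^2}\,G')$. The term in parentheses has law $\gamma$ and is independent of $(X,W_a)$, so it plays exactly the role of $\bar G$. Hence, with $G''\sim\gamma$ independent of $(\Omega,\bar G,\bar G^*)$,
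$$\mathsf Q=\text{law of }\big(\Omega,\ \theta\bar G+\sqrt{1-\theta^2}\,G''\big).$$
Under $\mathsf P$, the vector $\tilde G$ is independent of $\Omega$, so
$$\mathsf P=\text{law of }\big(\Omega,\ \theta\bar G^*+\sqrt{1-\theta^2}\,G''\big).$$
Conditioning on $(\Omega,\bar G,\bar G^*)$ and using convexity of divergence, we get
$$D(\mathsf P\|\mathsf Q)\le\frac{\theta^2}{2(1-\theta^2)}\,\mathbb E\|\bar G-\bar G^*\|^2 .$$
Together with (15), this proves the lemma. ∎

*3) Averaging over scales:* Fix $L\in[2:K]$ with $L\lambda^2<\sigma$, and let $\ell\le L$. Cut $[0:K]$ at all points of one residue class modulo $\ell$. In (13), use Lemma 1 for the segments of length $\ell$, and use (14) for the at most two shorter segments. Averaging over the $\ell$ residue classes gives
$$I(X;W_K)\le\frac{n\sigma}2+nL\lambda^2+\frac{\lambda^2}{\sigma-L\lambda^2}\sum_{b=\ell}^K\frac1\ell\Big(\sum_{j=b-\ell+1}^b\sqrt{d_{j,b}}\Big)^2.\tag{16}$$

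Hardy's inequality states that $\sum_\ell\big(\frac1\ell\sum_{i\le\ell}x_i\big)^2\le4\sum_ix_i^2$ for nonnegative $x_i$. With (11), it gives for each $b$
$$\sum_{\ell=1}^b\frac1{\ell^2}\Big(\sum_{j=b-\ell+1}^b\sqrt{d_{j,b}}\Big)^2\le4nc .$$
Average (16) over $\ell\in[1:L]$ with weights proportional to $1/\ell$. Since $\sum_{\ell\le L}1/\ell\ge\log L$ and $K\lambda^2\le2$, (12) and Fano's inequality yield
$$C_{\rm NoFb}\le\frac\sigma2+\Big(L+\frac12\Big)\lambda^2+\frac{8c}{(\sigma-L\lambda^2)\log L}.$$
Take $L=\lfloor N/\log N\rfloor$ and $\sigma=4\sqrt{c/\log N}$. Then $L\lambda^2=O(1/\log N)=o(\sigma)$, and the bound becomes $(4\sqrt c+o(1))/\sqrt{\log N}$. Since $c=\frac12\log5<1$, the upper bound of Theorem 2 follows.

### C. Lower bound without feedback

Let $J:=\lceil2\sqrt{\log N}\rceil$, and form $J$ disjoint groups of $q:=\lfloor(N-2)/J\rfloor$ consecutive relays.

In the first $n/J$ channel uses, the relays are silent and the transmitter sends symbols $\pm\sqrt J$. Assign $n/J^2$ of these symbols to each group.

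In the remaining time the transmitter is silent. For each assigned symbol, the members of a group pass along a running count of their positive outputs. The last member takes a majority vote, and the vote is forwarded to the receiver.

Per channel use, each link carries at most
$$\frac{\log N}{J^2}+\frac{\log2}J\le\frac14+o(1)$$
nats. For large $N$ this is below the available rate $(1-1/J)\,\mathcal C(2)$, so pipelined link codes deliver all votes reliably.

Let $\Phi$ be the standard normal distribution function. Each output has the correct sign with probability $\Phi(g\sqrt J)$, independently of the others. Since $g^2J\to0$ and $g^2Jq\to1$, the central limit theorem shows that the error probability of a vote tends to $\Phi(-\sqrt{2/\pi})<0.213$ for either symbol.

The votes thus form a memoryless binary channel, whose capacity exceeds $0.17$ nats for large $N$. It is used $n/J$ times, so $C_{\rm NoFb}\ge0.17/J\ge1/(12\sqrt{\log N})$ for large $N$. This completes the proof of Theorem 2. ∎

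## VIII. Converse for Primitive Networks With Feedback

Fix a relay $k$, and put $t:=s_{1k}$ and $s:=S-t$. By (1), $\Delta\ge0$. We may assume $C_k\le R$, since otherwise (6) is trivial.

*1) Continuous-time embedding:* Given a code of length $n$, realize the noises as the unit increments of independent Brownian motions $Z_j(\tau)$ on $[0,n]$. Set
$$X(\tau):=X_{1,\lceil\tau\rceil},\qquad Y_j(\tau):=g_{1j}\int_0^\tau X(\tau')\,d\tau'+Z_j(\tau).$$
The channel outputs are the unit increments of these paths.

Let $B$ be the path $Y_k$, and let $A$ be the vector of all the other paths. Let $h$ be the vector of gains from Node 1 to $A$, so that $|h|^2=s$. Write $A^\tau$ and $B^\tau$ for the paths up to time $\tau$.

Let $W$ be the content of the link of Relay $k$. It is a function of $B$, and $H(W)\le nC_k$. The contents of all other links are functions of $A$. Fano's inequality therefore gives $H(M\mid A,W)=o(n)$.

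We use the inner product $\langle u,v\rangle:=\frac1n\mathbb E\int_0^nu\cdot v\,d\tau$ and put $P:=\|X\|^2\le1$. For a path $Y$ and a random element $G$, let $\mathsf D(Y\mid G)$ be the expected divergence of the conditional law of $Y$ given $G$ from Wiener measure.

By Girsanov's formula, $\mathsf D(A,B\mid M)=nSP/2$. Also
$$\mathsf D(A,B\mid M)=I(M;A,B)+I(A;B)+\mathsf D(A)+\mathsf D(B).$$
Since $I(M;A,B)\ge nR-o(n)$, we obtain
$$SP\ge2R-o(1),\qquad I(A;B)+\mathsf D(A)+\mathsf D(B)\le n\Delta+o(n).\tag{17}$$

*2) Drifts:* We use Föllmer's theorem [28], [24]. If $\mathsf D(Y\mid G)<\infty$, there is a process $u$, predictable for the filtration generated by $(G,Y^\tau)$, such that $Y-\int u\,d\tau$ is a Brownian motion in that filtration and
$$\|u\|^2=\tfrac2n\,\mathsf D(Y\mid G).$$
We call $u$ the drift of $Y$ given $G$.

For bounded elementary predictable $\phi$, we have $\mathbb E\int\phi\cdot dY=\mathbb E\int\phi\cdot u\,d\tau$. So the drift of $Y$ in a smaller filtration is the orthogonal projection of $u$ onto the processes predictable for that filtration.

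Let $\tilde\alpha$ and $\alpha^\circ$ be the drifts of $A$ given $(M,B)$ and given $B$. Let $\tilde\beta$ and $\beta^\circ$ be the drifts of $B$ given $(M,W,A)$ and given $W$. The chain rule and (17) give
$$\begin{aligned}
\|\tilde\alpha\|^2&\le\tfrac2n\mathsf D(A,B\mid M)=SP,\\
\|\alpha^\circ\|^2&=\tfrac2n\big[I(A;B)+\mathsf D(A)\big]\le2\Delta+o(1),\\
\|\beta^\circ\|^2\le\|\tilde\beta\|^2&=\tfrac2n\big[I(M,W;B\mid A)+I(A;B)+\mathsf D(B)\big]\le2(C_k+\Delta)+o(1),\\
\|\tilde\beta-\beta^\circ\|^2&=\tfrac2nI(M,A;B\mid W)\le2\Delta+o(1).
\end{aligned}\tag{18}$$
The last line uses Pythagoras' theorem and the bound $I(M,A;B\mid W)\le I(A;B)+H(M\mid A,W)$, which holds because $W$ is a function of $B$. Note also that $2(C_k+\Delta)\le S$.

*3) Near-orthogonality:* Consider the filtration generated by $(M,W,A^\tau,B^\tau)$. It is contained in the filtrations of both $\tilde\alpha$ and $\tilde\beta$. Let $\alpha$ and $\beta$ be the projections of these two drifts onto it.

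The process $\beta^\circ$ is predictable for this filtration and also for the one generated by $(B,A^\tau)$. Therefore
$$\|\beta-\beta^\circ\|\le\|\tilde\beta-\beta^\circ\|,\qquad\langle h\cdot\alpha,\beta^\circ\rangle=\langle h\cdot\tilde\alpha,\beta^\circ\rangle=\langle h\cdot\alpha^\circ,\beta^\circ\rangle .$$
By Cauchy–Schwarz and (18),
$$|\langle h\cdot\alpha,\beta\rangle|\le\sqrt s\,\big(\|\alpha\|\,\|\beta-\beta^\circ\|+\|\alpha^\circ\|\,\|\beta^\circ\|\big)\le2\sqrt{2sS\Delta}+o(1).\tag{19}$$

*4) The bound:* In the filtration generated by $(M,A^\tau,B^\tau)$, the input $X$ is predictable and the drift of $(A,B)$ is $(hX,g_{1k}X)$. Thus $SX$ is a projection of $h\cdot\alpha+g_{1k}\beta$. By (18) and (19),
$$S^2P\le\|h\cdot\alpha+g_{1k}\beta\|^2\le sSP+2t(C_k+\Delta)+4\sqrt{2stS\Delta}+o(1).$$
By (17), $S^2P-sSP=tSP\ge2tR-o(1)$. Dividing by $2t$ and letting $n\to\infty$ proves (6).

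Both sides of (6) are homogeneous of degree one in the rates and SNRs. So (6) also holds with $R=wC_{\rm Fb}^{(w)}$ and the original parameters, for every $w$. If these rates approach $S/2$, then $\Delta\to0$ and $C_k\ge S/2$.

Conversely, suppose every $C_k\ge S/2$. The scaled network has $R_\Sigma\ge S/(2w)\ge\mathcal C(S/w)$, and Theorem 1 gives $wC^{(w)}_{\rm Fb}=w\,\mathcal C(S/w)\to S/2$. This proves (7) and Theorem 4. ∎

## IX. Conclusion

Feedback to the transmitter lets the relays forward additive shares of one estimate in place of descriptions of their observations. With perfect feedback, this attains the broadcast bound over relay links of finite strength. On a line network it multiplies capacity by $\Theta(\sqrt{\log N})$, even at a fixed feedback rate.

Three questions remain open. We do not know the feedback capacity of the Gaussian relay channel below the threshold (5). At a fixed SNR, Corollary 2 only brackets the critical rate, which we conjecture equals $\mathcal C(S)$. We also do not know how fast the largest feedback gain over all $N$-node Gaussian networks grows.
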